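\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[a4paper,total={6.5in,10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,setspace}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Error Bound for\\ Sparse Tree-Based Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
Error bounds for penalized regressions with near-epoch dependent data usually pass through mixingale theory. We prove the oracle inequality of Corillon, Smeekes and Wilms for the StarTime estimator without it. One elementary moment bound controls both the empirical process and the sample covariance matrix, and Davydov's covariance inequality is the only fact about dependence that we quote. The proof needs a weaker growth condition than the original. It also covers both readings of the original compatibility condition. Under the literal reading, we show that the original requirement $\lambda\ge2\lambda_0$ is insufficient, that $\lambda\ge5\lambda_0$ suffices, and that the high-probability bound is unaffected.
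\end{abstract}

\paragraph{Keywords.} Lasso, moment inequality, near-epoch dependence, oracle inequality, temporal trees

\paragraph{JEL-Classification.} C22, C55

\section{Introduction}

Economic forecasts often draw on long histories of predictors recorded at different frequencies. Giving neighboring lags a common coefficient keeps such regressions manageable, as the volatility model of \citet{Corsi2009} illustrates. The StarTime estimator of \citet{CSW2026}, henceforth CSW, learns these groups of lags from the data by means of the tree parameterization of \citet{Yan2021}. Its main guarantee, Theorem~1 of CSW, bounds the prediction and estimation errors under near-epoch dependence (NED) and finitely many moments. In this paper, we give a short, self-contained proof of that guarantee.

The existing proof has a deterministic and a probabilistic part. The first adapts the Lasso argument in Chapter~6 of \citet{BvdG2011}. The second carries most of the difficulty and is imported from Lemmas~A.3 and~A.4 of \citet{Adamek2023}. There, products of the variables are first shown to be mixingales. The empirical process is then bounded with the maximal inequality of \citet{Hansen1991}, which rests on martingale approximation and Burkholder's inequality. The sample covariance matrix is treated separately with the Triplex inequality of \citet{Jiang2009}, where a block length and a truncation level must be tuned to balance three terms. The resulting form of sparsity condition is still in use (e.g., \citealp{Bodelet2026}). Other bounds for tree-based aggregation \citep{Yan2021,Li2026} concern independent observations, and we know of no other proof of the StarTime bound.

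Our proof starts from the observation that both random quantities are blocks of one matrix: the centered Gram matrix of the regressors and the error. A single moment bound for its entries, followed by Markov's inequality, therefore settles the whole probabilistic part. We obtain this bound directly, since convexity bounds the $p$th moment of a partial sum by a double sum of covariances. No mixingales, martingale inequalities, exponential inequalities, blocks or truncation levels are needed.

The ingredients have well-known origins. The deterministic part is the argument of \citet{BvdG2011}, condensed and applied to the estimation error alone. The telescoping device behind the moment bound is due to \citet{Rio2000} and \citet[Proposition~4]{Dedecker2003}; see also \citet{Dedecker2015}. As we need no sharp constants, we replace their Taylor formula and induction by convexity and a maximum over partial sums. The moment bound is not new as an inequality, since it also follows from \citet{Hansen1991}. Under a different notion of dependence, \citet{Babii2022} likewise use one inequality for both random quantities. Our contribution is the direct proof that these ideas yield for StarTime, together with the repair of a gap in the original argument.

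Section~\ref{sec:model} recalls the model and the estimator. Section~\ref{sec:theory} states the result and compares it with the statement in CSW, and Section~\ref{sec:conclusion} closes with an outlook. The proofs are in Appendix~\ref{app:theory}. Appendix~\ref{app:example} holds a counterexample on which no proof depends.

\section{Tree-Based Aggregation in Time Series Regressions}\label{sec:model}

We observe $T$ periods of the regression $\bs y=\bs X\bs\beta^0+\bs\varepsilon$, where the row $\bs x_t^\top$ of $\bs X\in\mathbb R^{T\times N}$ collects the lagged predictors. The $N$ lags are the leaves of a collection of rooted trees with $M$ nodes in total. Entry $(j,l)$ of $\bs A\in\{0,1\}^{N\times M}$ equals one exactly when node $l$ is leaf $j$ or one of its ancestors. In particular, the leaf columns of $\bs A$ form an identity matrix.

With the common tuning parameter $\lambda>0$ used in the theory of CSW, the StarTime estimator is $\hat{\bs\beta}=\bs A\hat{\bs\gamma}$, where $\hat{\bs\gamma}$ is any minimizer over $\mathbb R^M$ of
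\begin{equation}\label{eq:objective}
\frac1{2T}\norm{\bs y-\bs X\bs A\bs\gamma}_2^2+\lambda\norm{w(\bs\gamma)}_1,
\qquad
w(\bs\gamma):=\bs D\bs\gamma,\quad \bs D:=\begin{pmatrix}\bs A\\ \bs I_M\end{pmatrix}.
\end{equation}
The upper block of the penalty removes lags, while the lower block fuses them.

\section{Theoretical Properties}\label{sec:theory}

We list the assumptions first, and then state the error bound (Theorem~\ref{theorem:oracle}) and its consequences (Corollary~\ref{corollary:separate}). Throughout, $\norm{\cdot}_\infty$ is the largest absolute entry of a vector or matrix, $\norm{Y}_{L_r}:=(\E|Y|^r)^{1/r}$, and $\ell_T:=\ln\ln T$ with $T\ge16$, so that $\ell_T\ge1$. The letter $C$ stands for finite constants, not always the same, that do not depend on $N$ or $T$. A sequence has size $-d$ if it is $O(k^{-d-\epsilon})$ for some $\epsilon>0$.

Let $\bs z_t:=(\bs x_t^\top,\varepsilon_t)^\top$. Its dependence is measured against an underlying triangular array $\bs s_{T,t}$. With $\F_r^t:=\sigma(\bs s_{T,r},\dots,\bs s_{T,t})$ and $\F_t:=\F_{-\infty}^t$, the mixing and NED coefficients are
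\begin{equation*}
\alpha_k:=\sup_{T,t}\alpha(\F_t,\F_{t+k}^\infty),
\qquad
\nu_k:=\sup_{T,j,t}\big\lVert z_{j,t}-\E[z_{j,t}\mid\F_{t-k}^{t+k}]\big\rVert_{L_{2p}},
\qquad k\ge0,
\end{equation*}
where $\alpha(\mathcal G_1,\mathcal G_2):=\sup\{|\Prob(G_1\cap G_2)-\Prob(G_1)\Prob(G_2)|:G_1\in\mathcal G_1,\,G_2\in\mathcal G_2\}$. The exponent $p$ is the $\tilde m$ of CSW.

\begin{assumption}[Moments and Dependence]\label{assumption:ned}
For some constants $\bar m>p>2$ and $d\ge1$:
\begin{enumerate}[label=(\roman*)]
\item $\E[\bs x_t\varepsilon_t]=\bs0$ and $\E|z_{j,t}|^{2\bar m}\le C$ for all $j$ and $t$;
\item $\bs z_t$ is $\F_t$-measurable, $\nu_k$ has size $-d$, and $\alpha_k$ has size $-d/(1/p-1/\bar m)$.
\end{enumerate}
\end{assumption}

This is Assumption~1 of CSW, without the zero-mean condition and a second lower bound on $d$, neither of which we need. The two decay rates enter only through
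\begin{equation}\label{eq:summable}
\sum_{k\ge0}\psi_k<\infty,\qquad \psi_k:=\nu_k+\alpha_k^{1/p-1/\bar m}.
\end{equation}

\begin{assumption}[Sparsity]\label{assumption:sparsity}
$\bs\beta^0=\bs A\bs\gamma^0$ for a vector $\bs\gamma^0$ with support $S_0$ of size $s_0$.
\end{assumption}

CSW take $\bs\gamma^0$ to be the coarsest representation of $\bs\beta^0$; we allow any representation. We suppose that $s_0\ge1$, so that we can divide by it.

The compatibility condition compares an active part $w(\bs\gamma)_{S_0}$ of $w(\bs\gamma)$ with an inactive part $w(\bs\gamma)_{S_0^c}$. These symbols can be read in two ways in CSW. Let $R_0\subseteq\{1,\dots,N+M\}$ be the support of $w(\bs\gamma^0)$, and let $\bs D_S$ hold the columns of $\bs D$ indexed by $S$. The two readings are
\begin{align*}
&\text{row form:} && w(\bs\gamma)_{S_0}:=(\bs D\bs\gamma)_{R_0}, && w(\bs\gamma)_{S_0^c}:=(\bs D\bs\gamma)_{R_0^c};\\
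&\text{column form:} && w(\bs\gamma)_{S_0}:=\bs D_{S_0}\bs\gamma_{S_0}, && w(\bs\gamma)_{S_0^c}:=\bs D_{S_0^c}\bs\gamma_{S_0^c}.
\end{align*}
The formulas printed in CSW are those of the column form. However, they call the two parts subvectors, and the proof of their Lemma~4 uses $\norm{w(\bs\gamma)}_1=\norm{w(\bs\gamma)_{S_0}}_1+\norm{w(\bs\gamma)_{S_0^c}}_1$. This identity holds in the row form. It fails in the column form, where a node and its descendants can cancel. We therefore treat both forms. Put $\hat{\bs\Sigma}:=\bs X^\top\bs X/T$ and $\bs\Sigma:=\E\hat{\bs\Sigma}$.

\begin{assumption}[Compatibility Condition]\label{assumption:compatibility}
In the row form or in the column form, some constant $\rho_\Sigma>0$ satisfies
\begin{equation*}
\rho_\Sigma^2\norm{w(\bs\gamma)_{S_0}}_1^2\le s_0(\bs A\bs\gamma)^\top\bs\Sigma\bs A\bs\gamma
\quad\text{on the cone}\quad
\big\{\bs\gamma:\norm{w(\bs\gamma)_{S_0^c}}_1\le3\norm{w(\bs\gamma)_{S_0}}_1\big\}.
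\end{equation*}
\end{assumption}

As in the proof of Lemma~6 of CSW, set $\rho_0^2:=\rho_\Sigma^2/2$ and fix a constant $0<c\le\rho_\Sigma^2/32$. For $\lambda_0>0$, the two events of interest are
\begin{equation*}
\mathcal J:=\big\{\norm{\bs X^\top\bs\varepsilon}_\infty/T\le\lambda_0\big\},
\qquad
\mathcal C(S_0):=\big\{\norm{\hat{\bs\Sigma}-\bs\Sigma}_\infty\le c/s_0\big\}.
\end{equation*}

\begin{theorem}\label{theorem:oracle}
Let Assumptions~\ref{assumption:ned}--\ref{assumption:compatibility} hold. Put $\kappa=2$ in the row form and $\kappa=5$ in the column form.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda\ge\kappa\lambda_0$, then on $\mathcal J\cap\mathcal C(S_0)$ every minimizer of \eqref{eq:objective} satisfies
\begin{equation}\label{eq:oracle}
\frac1{2T}\norm{\bs X(\hat{\bs\beta}-\bs\beta^0)}_2^2+\lambda\norm{w(\hat{\bs\gamma}-\bs\gamma^0)}_1\le\frac{8\lambda^2s_0}{\rho_0^2}.
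\end{equation}
\item Let $\lambda=2C_0(N\ell_T)^{1/p}/\sqrt T$ for any constant $C_0>0$, and let $\lambda_0=\lambda/\kappa$. If
\begin{equation}\label{eq:growth}
s_0(N^2\ell_T)^{1/p}\le C\sqrt T,
\end{equation}
then $\Prob(\mathcal J\cap\mathcal C(S_0))\ge1-C/\ln\ln T$, and \eqref{eq:oracle} holds with at least this probability.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{corollary:separate}
In the setting of Theorem~\ref{theorem:oracle}(ii), with probability at least $1-C/\ln\ln T$,
\begin{equation*}
\frac1T\norm{\bs X(\hat{\bs\beta}-\bs\beta^0)}_2^2\le\frac{16\lambda^2s_0}{\rho_0^2}
\qquad\text{and}\qquad
\norm{w(\hat{\bs\gamma}-\bs\gamma^0)}_1\le\frac{8\lambda s_0}{\rho_0^2}.
\end{equation*}
\end{corollary}

In both forms, the bound \eqref{eq:oracle}, the tuning parameter in (ii) and the probability are those of CSW, and $8$ is the constant reached in their proof. The statement differs from their printed theorem in two places. Neither of the printed versions can be retained, as the following remarks explain.

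\begin{remark}[Growth Condition]
The theorem of CSW lists no growth condition, but its proof imposes one. With $\theta:=1/d+1/(p-1)$, it reads $s_0\le C\ell_T^{-\theta/(1+\theta)}(\sqrt T/N^{2\theta})^{1/(1+\theta)}$, that is,
\begin{equation}\label{eq:oldgrowth}
s_0^{1+\theta}(N^2\ell_T)^\theta\le C\sqrt T.
\end{equation}
Since $\theta>1/p$, this implies \eqref{eq:growth}. The difference can be large. For $d=1$ and bounded $s_0$, condition \eqref{eq:oldgrowth} forces $N=O(T^{1/4})$, whereas \eqref{eq:growth} allows $N$ of order $T^{p/4}/\sqrt{\ell_T}$. Some growth condition is necessary. Take $N=s_0=T$ single-node trees and independent standard normal data. All assumptions then hold, with $\rho_\Sigma=1/2$, but $\mathcal C(S_0)$ requires $|\hat\Sigma_{11}-1|\le c/T$, whose probability tends to zero.
\end{remark}

\begin{remark}[The Factor $\kappa$]
CSW state part (i) with $\kappa=2$, which we recover in the row form that their proof uses. In the column form, part (i) is false with $\kappa=2$, whatever constant replaces $8$ (Appendix~\ref{app:example}). We have not optimized the value $5$, which affects only the constant $C$ in part (ii).

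The row form is also the one relevant for aggregation, because the column form can hold only if every active node is a leaf (Lemma~\ref{lemma:columns}). The row form has no such restriction. For a root with at least four leaves and only the root active, the kernel of $\bs A$ meets the closed cone only at zero. By compactness, the row form then holds for any fixed positive definite $\bs\Sigma$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The StarTime error bound follows from one comparison of objective values and one moment bound. The moment bound does not involve the trees, so it can also replace \eqref{eq:oldgrowth} by \eqref{eq:growth} in the error bound for the exactly sparse Lasso of \citet{Adamek2023}. A question for future work is how the compatibility constant depends on the shape of the trees. A condition stated in terms of $\bs\beta$ alone, as in \citet{Li2026}, may be a useful starting point.

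\appendix

\section{Theory}\label{app:theory}

\subsection{Preliminary Results}

We quote the covariance inequality of \citet{Davydov1968}. If $Y_1,Y_2$ are real random variables measurable with respect to $\mathcal G_1,\mathcal G_2$, and $r_1,r_2>1$ satisfy $1/r_1+1/r_2<1$, then, for an absolute constant $C$,
\begin{equation}\label{eq:davydov}
|\Cov(Y_1,Y_2)|\le C\,\alpha(\mathcal G_1,\mathcal G_2)^{1-1/r_1-1/r_2}\norm{Y_1}_{L_{r_1}}\norm{Y_2}_{L_{r_2}}.
\end{equation}

\begin{lemma}[Moment Bound]\label{lemma:moment}
Under Assumption~\ref{assumption:ned}, uniformly in $1\le i,j\le N+1$,
\begin{equation*}
\E\Big|\sum_{t=1}^T\big(z_{i,t}z_{j,t}-\E[z_{i,t}z_{j,t}]\big)\Big|^p\le CT^{p/2}.
\end{equation*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma:moment}]
Call the summands $u_t$, so that $\norm{u_t}_{L_p}\le C$. Let $V_n:=u_1+\dots+u_n$, with $V_0=0$, and $H:=\max_{n\le T}\norm{V_n}_{L_p}<\infty$. Write $f(x):=|x|^p$ and $\Delta_r:=f'(V_r)-f'(V_{r-1})$, which is $\F_r$-measurable. Convexity gives $f(V_t)-f(V_{t-1})\le f'(V_t)u_t$, and $f'(V_t)=\Delta_1+\dots+\Delta_t$. Summing over $t$ and taking expectations,
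\begin{equation}\label{eq:telescope}
\E|V_n|^p\le\sum_{1\le r\le t\le n}\Cov(\Delta_r,\,z_{i,t}z_{j,t}).
\end{equation}
By the mean value theorem, $|\Delta_r|\le p(p-1)(|V_r|+|V_{r-1}|)^{p-2}|u_r|$. H\"older's inequality therefore gives $\norm{\Delta_r}_{L_{p/(p-1)}}\le CH^{p-2}$.

Fix $r\le t$ and let $k:=\lfloor(t-r)/2\rfloor$. Since $t-k\ge r+k$, the product
\begin{equation*}
\xi:=\E[z_{i,t}\mid\F_{t-k}^{t+k}]\;\E[z_{j,t}\mid\F_{t-k}^{t+k}]
\end{equation*}
is $\F_{r+k}^\infty$-measurable. The Cauchy--Schwarz and Jensen inequalities give $\norm{\xi}_{L_{\bar m}}\le C$ and, replacing one factor at a time, $\norm{z_{i,t}z_{j,t}-\xi}_{L_p}\le C\nu_k$. Bound $\Cov(\Delta_r,z_{i,t}z_{j,t}-\xi)$ by H\"older's inequality and $\Cov(\Delta_r,\xi)$ by \eqref{eq:davydov}. This yields
\begin{equation*}
|\Cov(\Delta_r,\,z_{i,t}z_{j,t})|\le C\big(\nu_k+\alpha_k^{1/p-1/\bar m}\big)\norm{\Delta_r}_{L_{p/(p-1)}}\le C\psi_kH^{p-2}.
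\end{equation*}
For fixed $t$, each $k$ occurs at most twice. Hence \eqref{eq:summable} and \eqref{eq:telescope}, maximized over $n\le T$, give $H^p\le CTH^{p-2}$. Thus $H^2\le CT$.
\end{proof}

The second lemma serves only to cover the column form, for which the argument of CSW is not valid. The proof in the row form does not use it.

\begin{lemma}[From Columns to Rows]\label{lemma:columns}
Let Assumption~\ref{assumption:sparsity} and the column form of Assumption~\ref{assumption:compatibility} hold. Then $S_0$ consists of leaves. Moreover, for $\bs\delta\in\mathbb R^M$, put $\bs h:=\bs A\bs\delta$, $a:=\norm{(\bs D\bs\delta)_{R_0}}_1$ and $b:=\norm{(\bs D\bs\delta)_{R_0^c}}_1$. If $b\le3a/2$, then $\rho_\Sigma^2a^2\le s_0\bs h^\top\bs\Sigma\bs h$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma:columns}]
Suppose that an active node is not a leaf and has $n$ leaves below it, $n'$ of them inactive. Let $\bs\gamma$ be $1$ at this node, $-1$ at these leaves, and zero elsewhere. Then $\bs A\bs\gamma=\bs0$, while $\norm{\bs D_{S_0}\bs\gamma_{S_0}}_1=n'+(1+n-n')=n+1$ and $\norm{\bs D_{S_0^c}\bs\gamma_{S_0^c}}_1=2n'\le2n$. This contradicts Assumption~\ref{assumption:compatibility}.

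So $S_0$ is a set of leaves, and it is also the support of $\bs\beta^0$. Hence $a=\norm{\bs h_{S_0}}_1+\norm{\bs\delta_{S_0}}_1$ and $b=\norm{\bs h_{S_0^c}}_1+\norm{\bs\delta_{S_0^c}}_1$. Let $\mu$ be the larger of the two terms of $a$, so that $a\le2\mu$ and $b\le3\mu$.
\begin{itemize}
\item If $\mu=\norm{\bs\delta_{S_0}}_1$, take $\bs\gamma=\bs\delta$. Then $\norm{\bs D_{S_0^c}\bs\gamma_{S_0^c}}_1=\norm{\bs h_{S_0}-\bs\delta_{S_0}}_1+b\le a+b\le5\mu$.
\item Otherwise, let $\bs\gamma$ equal $\bs h$ on the leaves and zero elsewhere. Then $\norm{\bs D_{S_0^c}\bs\gamma_{S_0^c}}_1=2\norm{\bs h_{S_0^c}}_1\le6\mu$.
\end{itemize}
In both cases $\bs A\bs\gamma=\bs h$ and $\norm{\bs D_{S_0}\bs\gamma_{S_0}}_1=2\mu\ge a$. Thus $\bs\gamma$ lies in the cone, and Assumption~\ref{assumption:compatibility} gives the claim.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{theorem:oracle}]
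(i) Put $\bs\delta:=\hat{\bs\gamma}-\bs\gamma^0$, $\bs h:=\bs A\bs\delta$, $q:=\bs h^\top\hat{\bs\Sigma}\bs h$, $a:=\norm{(\bs D\bs\delta)_{R_0}}_1$ and $b:=\norm{(\bs D\bs\delta)_{R_0^c}}_1$. Then $\norm{\bs h}_1\le\norm{w(\bs\delta)}_1=a+b$. Compare \eqref{eq:objective} at $\hat{\bs\gamma}$ and at $\bs\gamma^0$. Since $w(\bs\gamma^0)$ vanishes outside $R_0$, on $\mathcal J$ we have
\begin{equation}\label{eq:basic}
0\le\frac q2\le\frac{\bs\varepsilon^\top\bs X\bs h}T+\lambda\big(\norm{w(\bs\gamma^0)}_1-\norm{w(\hat{\bs\gamma})}_1\big)\le\frac\lambda\kappa(a+b)+\lambda(a-b).
\end{equation}
This gives $b\le3a$ if $\kappa=2$ and $b\le3a/2$ if $\kappa=5$. By Assumption~\ref{assumption:compatibility} or Lemma~\ref{lemma:columns}, respectively, $s_0\bs h^\top\bs\Sigma\bs h\ge\rho_\Sigma^2a^2$. As $\norm{\bs h}_1\le4a$, on $\mathcal C(S_0)$ it follows that
\begin{equation*}
s_0q\ge s_0\bs h^\top\bs\Sigma\bs h-c\norm{\bs h}_1^2\ge(\rho_\Sigma^2-16c)a^2\ge\rho_0^2a^2.
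\end{equation*}
Because $\kappa\ge2$, inequality \eqref{eq:basic} also gives $q+\lambda(a+b)\le4\lambda a$. Therefore
\begin{equation*}
\frac q2+\lambda(a+b)\le4\lambda a-\frac{\rho_0^2a^2}{2s_0}\le\frac{8\lambda^2s_0}{\rho_0^2},
\end{equation*}
where the last step maximizes over $a$. This is \eqref{eq:oracle}.

(ii) Since $\E[\bs x_t\varepsilon_t]=\bs0$, the $N$ entries of $\bs X^\top\bs\varepsilon$ and the $N^2$ entries of $T(\hat{\bs\Sigma}-\bs\Sigma)$ are all sums of the type in Lemma~\ref{lemma:moment}. A union bound and Markov's inequality give
\begin{equation*}
1-\Prob\big(\mathcal J\cap\mathcal C(S_0)\big)\le\frac{CN}{(\lambda_0\sqrt T)^p}+CN^2\Big(\frac{s_0}{c\sqrt T}\Big)^p\le\frac C{\ell_T},
\end{equation*}
by the choice of $\lambda_0$ and by \eqref{eq:growth}. Part (i) applies on this event.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corollary:separate}]
Drop either of the two non-negative terms on the left of \eqref{eq:oracle}.
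\end{proof}

\section{Additional Results for the Column Form}\label{app:example}

\begin{example}[Failure at $\lambda=2\lambda_0$]
Consider one root with $N=60$ leaves. Let $S_0$ be the first ten leaves, with $\gamma^0_j=3+j$ for $j\le10$. These values are distinct, so $\bs\gamma^0$ is the coarsest representation of $\bs\beta^0$, as CSW require. Let $\bs\delta^*$ be $2$ at the root, $1$ on $S_0$, and zero elsewhere. Then $\bs v:=\bs A\bs\delta^*$ has ten entries equal to $3$ and fifty equal to $2$. Let $\bs\Pi$ be the orthogonal projection onto $\bs v^\perp$.

\emph{The assumptions hold.} Suppose that $\bs\gamma\ne\bs0$ and $\bs\Pi\bs A\bs\gamma=\bs0$. Write $\bs A\bs\gamma=\tau\bs v$ and let $g$ be the root entry of $\bs\gamma$, so that $(\tau,g)\ne(0,0)$. Then
\begin{align*}
3\norm{\bs D_{S_0}\bs\gamma_{S_0}}_1=60|3\tau-g|
&\le50|2\tau-g|+10|g|+80|\tau|\\
&<50|2\tau-g|+11|g|+100|\tau|=\norm{\bs D_{S_0^c}\bs\gamma_{S_0^c}}_1.
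\end{align*}
The kernel of $\bs\Pi\bs A$ thus meets the closed cone only at zero. By compactness, the column form of Assumption~\ref{assumption:compatibility} holds for $\bs\Pi$ with some $\rho_\Sigma>0$. Fix $0<c\le\rho_\Sigma^2/32$. The same $\rho_\Sigma$ works for $\bs\Sigma:=\bs\Pi+(c/20)\bs I_N$. Let $\bs x_t\sim\mathcal N(\bs0,\bs\Sigma)$ and $\varepsilon_t\sim\mathcal N(0,1)$, all independent, so that Assumption~\ref{assumption:ned} holds as well.

\emph{An event of positive probability.} Let $T\ge60$ and $\lambda=2\lambda_0>0$. Consider the event on which
\begin{equation*}
\norm{\hat{\bs\Sigma}-\bs\Sigma}_\infty<c/10,\qquad
\bs v^\top\hat{\bs\Sigma}\bs v<0.4\lambda,\qquad
\bs X^\top\bs\varepsilon/T\in(-0.5\lambda,-0.49\lambda)^{60}.
\end{equation*}
It is contained in $\mathcal J\cap\mathcal C(S_0)$ and is an open set of pairs $(\bs X,\bs\varepsilon)$. It is non-empty: choose $\bs X$ with $\hat{\bs\Sigma}=\bs\Pi+\eta\bs I_N$ for a small $\eta>0$, and use its full column rank to solve for $\bs\varepsilon$. Since $(\bs X,\bs\varepsilon)$ has a positive density, the event has positive probability.

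\emph{The bound fails on this event.} Let $F(\bs\delta)$ be the value of \eqref{eq:objective} at $\bs\gamma^0+\bs\delta$ minus its value at $\bs\gamma^0$. Moving to $\bs\gamma^0-\bs\delta^*$ changes $\norm{\bs A\bs\gamma}_1$ by $-30+100$ and $\norm{\bs\gamma}_1$ by $-10+2$. As the entries of $\bs v$ sum to $130$,
\begin{equation*}
F(-\bs\delta^*)=\tfrac12\bs v^\top\hat{\bs\Sigma}\bs v+\bs v^\top\bs X^\top\bs\varepsilon/T+62\lambda<(0.2-63.7+62)\lambda=-1.5\lambda.
\end{equation*}
On $\mathcal J$, the H\"older and triangle inequalities give $F(\bs\delta)\ge-1.5\lambda\norm{w(\bs\delta)}_1$ for all $\bs\delta$. Every minimizer therefore satisfies $\norm{w(\hat{\bs\gamma}-\bs\gamma^0)}_1>1$. Inequality \eqref{eq:oracle}, with any constant $C$ in place of $8$, would bound this norm by $10C\lambda/\rho_0^2$. The model is fixed and $\lambda$ can be arbitrarily small, so no such constant exists.
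\end{example}

\end{document}
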